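# A short proof of global convergence for a family of three-term conjugate gradient methods

Claude

*Autonomous unpublished manuscript*

**Abstract** Al-Baali, Narushima and Yabe (Comput Optim Appl 60:89–110, 2015) proved the global convergence of a family of three-term conjugate gradient methods. They assume a bounded level set, a Lipschitz continuous gradient, the generalized strong Wolfe conditions, and two conditions on the parameter $\beta_k$, namely a lower bound and their Property A. We give a short, self-contained proof of their theorem. It rests on a one-step inequality for an exponentially weighted length of the search direction, which replaces the usual estimates over blocks of iterations. The proof needs only continuity of the gradient in place of Lipschitz continuity, and only a weakened form of Property A. The other hypotheses are unchanged.

**Keywords** Unconstrained optimization · Three-term conjugate gradient method · Global convergence · Lyapunov function

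## 1 Introduction

We are concerned with minimizing a continuously differentiable function $f:\mathbb R^n\to\mathbb R$, with gradient $g$, by an iteration

$$x_{k+1}=x_k+\alpha_kd_k,\qquad k\ge0, \tag{1.1}$$

with stepsizes $\alpha_k>0$ and search directions $d_k$. Throughout, $\|\cdot\|$ is the Euclidean norm and

$$g_k=g(x_k),\qquad s_k=x_{k+1}-x_k,\qquad y_k=g_{k+1}-g_k.$$

Classical conjugate gradient methods take $d_k=-g_k+\beta_kd_{k-1}$. Narushima, Yabe and Ford [10] added a third term so that $g_k^Td_k=-\|g_k\|^2$ for every line search. Al-Baali, Narushima and Yabe [1] extended this construction to a family, called G3TCG, in which the size of $g_k^Td_k$ is adjustable. Their main result [1, Theorem 1] gives conditions under which $\liminf_{k\to\infty}\|g_k\|=0$.

The proof in [1] adapts an argument of Gilbert and Nocedal [4], in the form given by Dai and Liao [3]. One supposes that the gradients stay away from zero and proceeds in four stages.

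1. The Zoutendijk condition [15] gives $\sum\|d_k\|^{-2}<\infty$.
2. It follows that the unit vectors $u_k=d_k/\|d_k\|$ satisfy $\sum\|u_k-u_{k-1}\|^2<\infty$.
3. Estimates of products of the $\beta_k$ produce blocks of iterations in which more than half of the steps are long.
4. These long steps are nearly parallel, so they cannot fit into a bounded level set.

The shortest version of this argument that we know is that of Hager and Zhang [5] for their two-term method. They reorder the last two stages and finish with a bound on $\|d_k\|$, but they still need the first two stages and a product estimate over blocks. A lemma on the normalized directions also remains a main tool in recent work such as [7].

We replace these stages by a single observation. The function

$$V(x,d)=\|d\|\exp\left(-\lambda\,\frac{x^Td}{\|d\|}\right)$$

is multiplied by exactly $e^{-\lambda\ell}$ when $x$ moves a distance $\ell$ in the direction $d$. For a suitable $\lambda$, this factor cancels the large $\beta_k$ that may follow a long step. We obtain

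$$V(x_k,d_k)\le q\,V(x_{k-1},d_{k-1})+\text{constant},\qquad q<1,$$

at every iteration. Hence the directions are bounded, and the line search conditions give an immediate contradiction.

The geometric reason for convergence, that a bounded sequence cannot keep advancing in one direction, is due to Gilbert and Nocedal [4]. The separation of $\beta_k$ into positive and negative parts comes from [5] and [1]. Exponential weights are a familiar device in Lyapunov arguments, but we have not seen the function $V$ used for conjugate gradient methods. No result of these papers is used without proof.

As a by-product, the Lipschitz condition of [1] is no longer needed. Convergence without this condition has been studied for a different, modified method by Li, Ni and Zhang [8]. Here the algorithm is left as it is.

Section 2 recalls the family, Sect. 3 proves the convergence theorem, and Sect. 4 applies it to the formulae for $\beta_k$ treated in [1].

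## 2 The family of three-term conjugate gradient methods

Fix constants $0<\theta<1$ and $0<\bar\gamma_1\le1\le\bar\gamma_2$. Given a vector $p_k\ne0$ and scalars $\beta_k$ and $\gamma_k\in[\bar\gamma_1,\bar\gamma_2]$, the direction of [1] is

$$d_k=\begin{cases}-g_k&\text{if }k=0\text{ or }|g_k^Tp_k|\le\theta\|g_k\|\|p_k\|,\\ -g_k+\beta_kd_{k-1}+\eta_kp_k&\text{otherwise,}\end{cases} \tag{2.1}$$

where

$$\eta_k=-\frac{(\gamma_k-1)\|g_k\|^2+\beta_kg_k^Td_{k-1}}{g_k^Tp_k}. \tag{2.2}$$

The stepsize is required to satisfy the generalized strong Wolfe conditions

$$f(x_k)-f(x_{k+1})\ge-\delta\alpha_kg_k^Td_k, \tag{2.3}$$

$$\sigma_1g_k^Td_k\le g_{k+1}^Td_k\le-\sigma_2g_k^Td_k, \tag{2.4}$$

with $0<\delta<1/2$, $\delta<\sigma_1<1$ and $\sigma_2>0$.

**Algorithm G3TCG** Starting from $x_0$, repeat the following for $k=0,1,2,\dots$: form $d_k$ by (2.1), choose $\alpha_k>0$ satisfying (2.3) and (2.4), and form $x_{k+1}$ by (1.1).

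The algorithm stops if it reaches a stationary point, so we suppose, as in [1], that $g_k\neq0$ for all $k$.

The inner product $g_k^Td_k$ equals $-\|g_k\|^2$ in the first case of (2.1) and $-\gamma_k\|g_k\|^2$ in the second. In both cases,

$$\bar\gamma_1\|g_k\|^2\le-g_k^Td_k\le\bar\gamma_2\|g_k\|^2. \tag{2.5}$$

In particular $d_k\ne0$. Combining (2.4) with (2.5), and writing $\sigma=\max\{\sigma_1,\sigma_2\}$, we get

$$d_k^Ty_k\ge(1-\sigma_1)\bar\gamma_1\|g_k\|^2, \tag{2.6}$$

$$|g_{k+1}^Td_k|\le\sigma\bar\gamma_2\|g_k\|^2. \tag{2.7}$$

## 3 Convergence analysis

Besides continuous differentiability, we ask only the following of $f$.

**Assumption 1** The level set $\mathcal L=\{x\mid f(x)\le f(x_0)\}$ is bounded.

Then $\mathcal L$ is compact, so $f$ is bounded below on $\mathcal L$ and $g$ is uniformly continuous there. By (2.3) and (2.5), all iterates lie in $\mathcal L$. Hence there are constants $R$ and $G$ with

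$$\|x_k\|\le R,\qquad\|g_k\|\le G\qquad\text{for all }k. \tag{3.1}$$

Two conditions are placed on $\beta_k$. The first is the lower bound of [1]: for fixed $\bar\nu_1,\bar\nu_2>0$ and all $k\ge1$,

$$\beta_k\ge\nu_k:=\min\left\{\frac{-1}{\|d_{k-1}\|\min\{\bar\nu_1,\|g_{k-1}\|\}},\ \bar\nu_2\frac{g_{k-1}^Td_{k-1}}{\|d_{k-1}\|^2}\right\}. \tag{3.2}$$

The second is a variant of Property $(*)$ of [4].

**Property A′** *The algorithm has Property A′ if, whenever $\inf_k\|g_k\|>0$, there are constants $b>1$, $\xi>0$ and $0<q<1$ such that, for all $k\ge1$,*

$$|\beta_k|\le b,\qquad\text{and}\qquad\|s_{k-1}\|\le\xi\ \Longrightarrow\ |\beta_k|\le q. \tag{3.3}$$

Property A of [1] is the special case $q=1/(4\mu^4b)$, where $\mu=(1+\bar\gamma_2)/\theta>1$.

We need one lemma. It concerns only sequences of vectors and does not involve $f$.

**Lemma 1** *Let $\{x_k\}$ and $\{d_k\}$ satisfy (1.1) with $\alpha_k>0$, and let $\|x_k\|\le R$ for all $k$. Suppose that there are constants $C\ge0$, $\lambda>0$, $0<q<1$ and scalars $\tau_k$ such that*

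$$\|d_k-\tau_kd_{k-1}\|\le C,\qquad0\le\tau_k\le q\,e^{\lambda\|s_{k-1}\|}\qquad(k\ge1). \tag{3.4}$$

*Then $\{d_k\}$ is bounded.*

*Proof* For $d\ne0$, put $u=d/\|d\|$ and $V(x,d)=\|d\|e^{-\lambda x^Tu}$, and put $V(x,0)=0$. The definition gives

$$V(x+\alpha d,\tau d)=\tau e^{-\lambda\|\alpha d\|}\,V(x,d)\qquad(\alpha,\tau\ge0). \tag{3.5}$$

For $\|x\|\le R$, the function $V(x,\cdot)$ is continuous on $\mathbb R^n$. At $d\ne0$ its gradient is

$$\nabla_dV(x,d)=e^{-\lambda x^Tu}\left(u-\lambda(I-uu^T)x\right),$$

whose norm is at most $K=(1+\lambda R)e^{\lambda R}$. Therefore $V(x,\cdot)$ is Lipschitz continuous with constant $K$, by the mean value theorem on line segments (split at the origin if they pass through it).

Write $V_k=V(x_k,d_k)$. The Lipschitz bound, (3.4) and (3.5) yield

$$V_k\le V(x_k,\tau_kd_{k-1})+KC=\tau_ke^{-\lambda\|s_{k-1}\|}V_{k-1}+KC\le qV_{k-1}+KC.$$

By induction, $V_k\le\max\{V_0,\,KC/(1-q)\}$ for all $k$. Since $\|d_k\|\le e^{\lambda R}V_k$, the lemma follows. □

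The following theorem contains [1, Theorem 1].

**Theorem 1** *Let $f$ be continuously differentiable and satisfy Assumption 1. Let $\{x_k\}$ be generated by Algorithm G3TCG with the line search (2.3)–(2.4). If (3.2) holds and the algorithm has Property A′ (in particular, if it has Property A), then $\liminf_{k\to\infty}\|g_k\|=0$.*

*Proof* Suppose not. As no $g_k$ vanishes, there is $\varepsilon>0$ with $\|g_k\|\ge\varepsilon$ for all $k$. Let $b$, $\xi$ and $q$ be as in (3.3). We verify (3.4) with $\tau_k=0$ in the first case of (2.1) and $\tau_k=\max\{\beta_k,0\}$ in the second.

Choose $\lambda>0$ so that $qe^{\lambda\xi}=b$. By (3.3), we have $\tau_k\le q$ if $\|s_{k-1}\|\le\xi$, and $\tau_k\le b=qe^{\lambda\xi}$ otherwise. Either way, $0\le\tau_k\le qe^{\lambda\|s_{k-1}\|}$.

The vector $d_k-\tau_kd_{k-1}$ equals $-g_k$ in the first case of (2.1), and

$$-g_k+\min\{\beta_k,0\}\,d_{k-1}+\eta_kp_k$$

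in the second. We bound these three terms as in the proof of [1, Lemma 2]. First, $\|g_k\|\le G$. Next, (3.2) and the Cauchy–Schwarz inequality give

$$\|\min\{\beta_k,0\}\,d_{k-1}\|\le|\nu_k|\,\|d_{k-1}\|\le\max\left\{\frac1{\min\{\bar\nu_1,\varepsilon\}},\ \bar\nu_2G\right\}.$$

Finally, in the second case $|g_k^Tp_k|>\theta\varepsilon\|p_k\|$. Using $|\gamma_k-1|\le\bar\gamma_2$, $|\beta_k|\le b$ and (2.7) in (2.2), we obtain

$$\|\eta_kp_k\|\le\frac{(1+b\sigma)\bar\gamma_2G^2}{\theta\varepsilon}.$$

Thus (3.4) holds, and Lemma 1 shows that $\{d_k\}$ is bounded.

We conclude with the standard line search argument (cf. [12]). The sequence $\{f(x_k)\}$ is decreasing and bounded below, so (2.3) and (2.5) give

$$\delta\bar\gamma_1\varepsilon^2\alpha_k\le f(x_k)-f(x_{k+1})\to0.$$

Hence $s_k=\alpha_kd_k\to0$, and $y_k\to0$ by the uniform continuity of $g$ on $\mathcal L$. It follows that $d_k^Ty_k\to0$. This contradicts (2.6), which gives $d_k^Ty_k\ge(1-\sigma_1)\bar\gamma_1\varepsilon^2$ for all $k$. □

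The same proof applies to the two-term methods $d_k=-g_k+\beta_kd_{k-1}$ of [4], provided that $\beta_k\ge0$, Property A′ holds, and $g_k^Td_k\le-c\|g_k\|^2$ for some $c>0$. There one takes $\tau_k=\beta_k$ and $C=G$. The right-hand inequality in (2.4) is then unnecessary, since it was used only to bound $\eta_kp_k$.

## 4 Some choices for the parameter $\beta_k$

The seven formulae covered by [1, Theorem 2] all have the form

$$\beta_k=\frac{g_k^T(y_{k-1}-ts_{k-1})}{m_k}-\phi\,\frac{\|y_{k-1}\|^2}{m_k^2}\,g_k^Td_{k-1}, \tag{4.1}$$

where $t,\phi\ge0$ are constants and

$$m_k\in\left\{d_{k-1}^Ty_{k-1},\ \ \|g_{k-1}\|^2,\ \ -g_{k-1}^Td_{k-1}\right\}. \tag{4.2}$$

They are obtained as follows.

- With $t=\phi=0$, the three denominators give the Hestenes–Stiefel [6], Polak–Ribière [11] and Liu–Storey [9] formulae, respectively.
- With $t=0$ and $\phi>1/4$, they give the Hager–Zhang [5], Yu–Guan–Li [13] and Zhang [14] formulae, respectively.
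- With $\phi=0$, the first denominator gives the Dai–Liao formula [3].

(Equations (4.2)–(4.4) of [1] print $\|y_k\|^2$. We read this as $\|y_{k-1}\|^2$, since $y_k$ is not available when $d_k$ is formed.)

To enforce (3.2), one replaces $\beta_k$ in (2.1) and (2.2) by

$$\beta_k^+=\max\{\zeta_k,\beta_k\},\qquad\zeta_k\in[\nu_k,0]. \tag{4.3}$$

This rule is taken from [1] and includes the truncations of [2,4,5]. The next theorem contains [1, Theorem 2].

**Theorem 2** *Let $f$ be continuously differentiable and satisfy Assumption 1. Let $\{x_k\}$ be generated by Algorithm G3TCG with the line search (2.3)–(2.4) and the parameter $\beta_k^+$ defined by (4.1)–(4.3). Then $\liminf_{k\to\infty}\|g_k\|=0$.*

*Proof* By (4.3), we have $\beta_k^+\ge\nu_k$ and $|\beta_k^+|\le|\beta_k|$. In view of Theorem 1, it suffices to check Property A′.

Suppose that $\|g_k\|\ge\varepsilon>0$ for all $k$. By (2.5) and (2.6), each denominator in (4.2) is at least $m=(1-\sigma_1)\bar\gamma_1\varepsilon^2$. Hence (2.7) and (3.1) give

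$$|\beta_k^+|\le\frac Gm\left(\|y_{k-1}\|+t\|s_{k-1}\|\right)+\frac{\phi\sigma\bar\gamma_2G^2}{m^2}\|y_{k-1}\|^2.$$

The right-hand side is bounded, because $\|y_{k-1}\|\le2G$ and $\|s_{k-1}\|\le2R$. By the uniform continuity of $g$ on $\mathcal L$, there is $\xi>0$, independent of $k$, such that it is at most $1/2$ whenever $\|s_{k-1}\|\le\xi$. Thus (3.3) holds for $\beta_k^+$ with $q=1/2$. □

## 5 Conclusion

We have derived the convergence theorems of Al-Baali, Narushima and Yabe from a one-step inequality for a weighted length of the search direction. The argument uses neither the Zoutendijk condition, nor the summability of the changes in direction, nor estimates over blocks of iterations, and restarts need no separate treatment. Under the remaining hypotheses of [1], it also shows that continuity of the gradient suffices, and that the threshold $1/(4\mu^4b)$ in Property A may be replaced by any constant $q<1$.
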